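# A Sharp Trade-off between Convergence Rate and State Bursts in On-policy LQR Learning from Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies how far the guarantees of online identification-based policy iteration for the linear quadratic regulator (LQR) can be improved by changing the algorithm. Two guarantees are at stake: a convergence rate for the gain under energy bounded noise, and a state bound under point-wise bounded noise. We consider all deterministic on-policy schemes on a known compact set of controllable plants, with a bounded dither that is either designed by the scheme or prescribed, periodic and exciting. Suppose that the gain error is at most a constant times the initial model error plus the noise energy, divided by a regularly growing sequence $\rho_t$. We determine the noise level below which such a scheme can keep the worst-case state bounded and above which none can. Above a second level, the worst-case state over a horizon $T$ is at least of order $\rho_T$, and a supervised certainty-equivalent scheme attains this order. The least-squares rate $1/\sqrt t$ then costs bursts of order $\sqrt T$. For balls of plants, the two levels coincide at all but countably many radii. Both guarantees can hold at every noise level if and only if the optimal gain of each plant stabilizes all the others.

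## 1 Introduction

Indirect data-driven control alternates between estimating a model and designing a controller for it. In on-policy operation, the gain being learned is also the gain that drives the plant. The designer then needs this gain to approach the optimal one when the noise dies out, and the state to remain bounded when the noise persists.

Song and Iannelli [1], extending their noise-free study [2], analyze both needs for ORLS+PI, the interconnection of online recursive least squares (RLS) with policy iteration (PI). For bounded and locally persistent data, they show that the model error is input-to-state stable under point-wise bounded noise and decays like $1/\sqrt t$ under energy bounded noise. Their result for an arbitrary initial model assumes bounded data, which they note they cannot ensure on-policy. Their on-policy results [1, Theorem 5, Lemma 1, Corollary 5] include a state bound, but require small noise and a small initial error. We ask how far a better analysis, or a better algorithm, could relax these restrictions.

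Related on-policy stability results also restrict the noise relative to the excitation [3, 4]. If no convergence rate is required, large uncertainty and large noise can both be handled. Miller [5] obtains a bounded noise gain on compact convex sets of plants, and Ho [6] computes the exact minimax state peak for a scalar plant with an unknown pole. On the negative side, bursting under insufficient excitation is classical [7, 8]. Xu and Li [9] destabilize the undithered least-squares self-tuning regulator with arbitrarily small noise. Renganathan, Iannelli and Rantzer [10] use a disturbance that imitates a wrong model to mislead a minimax adaptive controller. These negative results concern particular estimators or insufficient excitation. We know of no earlier result showing that a convergence rate by itself forces bursts.

The mechanism is simple. A rate $1/\rho_t$ obliges the scheme to ignore evidence of size smaller than a multiple of $\rho_t$, since that evidence could be noise. Bounded noise can make the plant imitate a wrong model for a long time. If the optimal gain of that model destabilizes the true plant, the scheme must keep applying nearly this gain until the state has grown to order $\rho_t$.

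For deterministic schemes with bounded dither on a known compact set of controllable plants (Assumptions 1 and 2), we contribute:

- A lower bound on the state peak of every scheme that has a convergence rate, valid above an explicit noise level.
- A scheme with any prescribed admissible rate, which shows that the order of this bound and the threshold for boundedness are both exact.
- A necessary and sufficient condition on the set of plants for both guarantees to hold at every noise level.

Section 2 sets up the problem. Section 3 gives the lower bound, and Section 4 gives the matching scheme and the resulting trade-off. Section 5 works out two examples and Section 6 concludes. Proofs are in the Appendix.

**Notations:** We write $|\cdot|$ for the Euclidean and Frobenius norms and $\operatorname{sr}(\cdot)$ for the spectral radius. For a sequence, $\|w\|_\infty=\sup_t|w_t|$ and $\|w\|_p=(\sum_t|w_t|^p)^{1/p}$. The letters $c,C$ denote positive constants that may change between occurrences.

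## 2 Problem Setting and Preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta d_t+w_t,\qquad \theta=[A\ \ B],\quad d_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. As in [1], the noise is adversarial and of one of two kinds:

- point-wise bounded, $\|w\|_\infty\le L$;
- energy bounded, $\|w\|_p<\infty$ for a fixed $p\in[1,\infty)$.

The energy in [1] is defined with $p=1$, while its proof uses $p=2$. Our results cover both.

**Assumption 1.** The LQR weights satisfy $Q\succ0$ and $R\succ0$. The plant belongs to a known compact set $\Theta$ of controllable pairs.

Let $K(\vartheta)$ be the LQR gain of a model $\vartheta=[A'\ \ B']\in\Theta$. It depends smoothly on the model, so on $\Theta$ it has a bound $\bar K$ and a Lipschitz constant $\Lambda\ge1$. We write
$$F(\theta,\vartheta)=A+BK(\vartheta),\qquad r_t(\vartheta)=x_{t+1}-\vartheta d_t .$$
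The residual $r_t(\vartheta)$ is the noise that would explain the data if the plant were $\vartheta$.

### 2.1 On-policy Schemes

A *scheme* is any deterministic rule that computes the input
$$u_t=K_tx_t+e_t\tag{2}$$
from an initial model $\hat\theta_0\in\Theta$ and the history $x_0,\dots,x_t$. We call $(\hat\theta_0,x_0)$ the initialization.

**Assumption 2.** The dither satisfies $|e_t|\le\bar e$ for some $\bar e>0$, and one of the following holds.

- **(D1)** The scheme chooses $e_t$ together with $K_t$.
- **(D2)** The dither is prescribed and has period $N_e$. Its stacked windows $\mathbf e_s=(e_s,\dots,e_{s+n})$ span $\mathbb R^{(n+1)m}$.

For example, ORLS+PI starts from $H_0\succ0$ and $K_0=K(\hat\theta_0)$. With $\hat\theta_t=[\hat A_t\ \ \hat B_t]$, it iterates
$$\begin{aligned}
\hat P_t&=Q+K_t^\top RK_t+(\hat A_t+\hat B_tK_t)^\top\hat P_t(\hat A_t+\hat B_tK_t),\\
H_{t+1}&=H_t+d_td_t^\top,\qquad \hat\theta_{t+1}=\hat\theta_t+r_t(\hat\theta_t)d_t^\top H_{t+1}^{-1},\\
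K_{t+1}&=-(R+\hat B_{t+1}^\top\hat P_t\hat B_{t+1})^{-1}\hat B_{t+1}^\top\hat P_t\hat A_{t+1}.
\end{aligned}\tag{3}$$

### 2.2 Imitation of One Plant by Another

Call a dither on $\mathbb Z$ admissible if it is bounded by $\bar e$ in case (D1), or is the periodic extension of the prescribed dither in case (D2). Let $d^{\vartheta,e}$ be the unique bounded solution on $\mathbb Z$ of
$$x_{t+1}=\vartheta d_t,\qquad u_t=K(\vartheta)x_t+e_t.$$
The plant $\theta$ produces these same data under the noise $(\vartheta-\theta)d_t^{\vartheta,e}$.

**Definition 1.** The *imitation level* of a pair in $\Theta\times\Theta$ is
$$\ell(\theta,\vartheta)=\sup_{e\text{ admissible}}\ \sup_t\,|(\vartheta-\theta)d_t^{\vartheta,e}|.$$
The pair is *conflicting* if $\operatorname{sr}F(\theta,\vartheta)\ge1$. With $\inf\emptyset=\infty$, set
$$L_-=\inf\{\ell(\theta,\vartheta):\operatorname{sr}F(\theta,\vartheta)\ge1\},\qquad
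L_+=\inf\{\ell(\theta,\vartheta):\operatorname{sr}F(\theta,\vartheta)>1\}.$$

In case (D1), $\ell(\theta,\vartheta)$ is $\bar e$ times the peak-to-peak gain of the stable filter
$$G(z)=B'-B+\big(F(\vartheta,\vartheta)-F(\theta,\vartheta)\big)\big(zI-F(\vartheta,\vartheta)\big)^{-1}B'.\tag{4}$$
Clearly $L_-\le L_+$, and Appendix A.3 shows that $L_->0$.

**Remark 1 (The two levels).** Let $\Theta$ be a closed ball of controllable plants with fixed center and radius $r$. If $(\theta,\vartheta)$ is conflicting in a ball of radius $r'<r$, then $s\theta\in\Theta$ and $\operatorname{sr}F(s\theta,\vartheta)>1$ for $s$ slightly above $1$. Since $\ell$ is continuous in its first argument,
$$L_-(r)\le L_+(r)\le L_-(r').$$
The function $L_-(\cdot)$ is monotone. Hence $L_-=L_+$ for all but countably many radii.

### 2.3 Convergence Rate and State Peak

Let $x^\vartheta=0$ in case (D1). In case (D2), let $x^\vartheta$ be the state of the periodic solution $d^{\vartheta,e}$ at time $0$. Fix $X\ge\max_{\vartheta\in\Theta}|x^\vartheta|$.

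**Definition 2.** A sequence $\rho$ is an *admissible rate* if $\rho_0=1$, $\rho_t$ is nondecreasing and unbounded, and $\rho_t^p/(t+1)$ is nonincreasing. A scheme *has rate* $\rho$ if, for some $C_\rho>0$,
$$|K_t-K(\theta)|\le C_\rho\,\frac{|\hat\theta_0-\theta|+\|w\|_p}{\rho_t}\tag{5}$$
for all $t\ge0$, $\theta,\hat\theta_0\in\Theta$, $|x_0|\le X$ and $\|w\|_p<\infty$. The *state peak* of a scheme is
$$\mathcal M_T(L)=\sup\big\{|x_t|:\ t\le T,\ \theta,\hat\theta_0\in\Theta,\ |x_0|\le X,\ \|w\|_\infty\le L\big\}.$$

For $\rho_t=\sqrt{t+1}$, inequality (5) is the counterpart for the gain of the estimate in [1, Corollary 2]. The fastest admissible rate is $(t+1)^{1/p}$, and no faster order is possible unless $K(\cdot)$ is constant on $\Theta$. Indeed, start a scheme satisfying (5) from $(\vartheta,x^\vartheta)$. Imitating $\vartheta$ for $t$ steps costs energy at most $\ell(\theta,\vartheta)t^{1/p}$ and gives $K_t=K(\vartheta)$.

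## 3 State Bursts under Point-wise Bounded Noise

The lower bound needs much less than (5). It uses one model, one initialization, and noise that arrives late.

**Definition 3.** Fix an initialization. A scheme is *$(T,E,\varepsilon)$-tolerant at $\vartheta$* if, when applied to the plant $\vartheta$, it gives $|K_t-K(\vartheta)|\le\varepsilon$ for all $t\ge T$ under every noise that vanishes before time $T$ and satisfies $\|w\|_1\le E$.

**Theorem 1 (Tolerance forces bursts).** Let Assumptions 1 and 2 hold, and let $\theta,\vartheta\in\Theta$. Fix a scheme and an initialization whose noise-free run on $\vartheta$ has bounded data. There is a finite $L_{\rm im}$ such that the following hold for every $L>L_{\rm im}$, when the scheme is applied to $\theta$ from the same initialization.

1. Suppose $\operatorname{sr}F(\theta,\vartheta)>1$. There are $\varepsilon,c,C>0$, independent of $T$ and $E$, with this property: if the scheme is $(T,E,\varepsilon)$-tolerant at $\vartheta$, then some noise with $\|w\|_\infty\le L$ produces
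$$|x_t|\ge cE-C\quad\text{at a time}\quad t\le T+C\log(2+E).$$
2. Suppose $\operatorname{sr}F(\theta,\vartheta)\ge1$. For every $Y>0$ there are $\varepsilon,E>0$ with this property: if the scheme is $(T,E,\varepsilon)$-tolerant at $\vartheta$ for some $T$, then some noise with $\|w\|_\infty\le L$ produces $\|x\|_\infty\ge Y$.

If $x_0=x^\vartheta$ and the noise-free run has $K_t\equiv K(\vartheta)$, one can take $L_{\rm im}=\ell(\theta,\vartheta)$, and the constants do not depend on the scheme.

Appendix A.1 contains the proof. In the last case, the noise used in part 1 is the dither passed through the filter (4), plus one arbitrarily small kick at time $T$. The filter removes the dither from the unstable error dynamics. A scheme therefore cannot use its dither to stop the burst.

**Corollary 1 (ORLS+PI).** Let Assumption 1 and (D2) hold, let $\operatorname{sr}F(\theta,\vartheta)>1$, and let $L>\ell(\theta,\vartheta)$. Apply (3) to $\theta$ from $(\vartheta,x^\vartheta)$. There is $c>0$ such that, for every large $T$, some noise with $\|w\|_\infty\le L$ gives $|x_t|\ge c\sqrt T$ at a time $t\le T$. At all times $s<t$, the estimate $\hat\theta_s$ is controllable, $K_s$ stabilizes it, and $H_s\succeq csI$.

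The proof is in Appendix A.2. Thus, for arbitrary initial models, the data bound in [1, Assumption 2] cannot be derived on-policy from the plant, the initialization and the noise level. The obstruction exists for every controllable plant: for $\vartheta=[A+2I\ \ B]$, all eigenvalues of $F(\theta,\vartheta)=F(\vartheta,\vartheta)-2I$ lie outside the unit circle.

## 4 Supervised Identification-based Control

We now construct a scheme that matches Theorem 1. It applies the optimal gain of the best-fitting model as long as the accumulated misfit of that model stays within a budget set by $\rho$.

### 4.1 Algorithm Definition

Define the misfit of a model by
$$V_t(\vartheta)=|\vartheta-\hat\theta_0|^p+\sum_{k<t}|r_k(\vartheta)|^p .$$
The parameters are integers $N>N_0$, numbers $\delta,\nu>0$, and models $\phi_1,\dots,\phi_q\in\Theta$ such that every point of $\Theta$ is within distance $\nu$ of one of them. In case (D1), the scheme uses a periodic dither constructed in Appendix A.3.

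**Algorithm 1.** For each block $j=0,1,\dots$:

1. Choose $\vartheta_j\in\arg\min_\Theta V_{jN}$, with a fixed rule for ties. Set $b_j=\delta\rho_{jN}^p$ and $i=1$.
2. For $t=jN,\dots,(j+1)N-1$, apply (2) with the gain from the first case that holds.
   - **Test:** if $t<jN+N_0$, use $K_t=K(\vartheta_j)$.
   - **Trust:** if $V_t(\vartheta_j)\le b_j$, use $K_t=K(\vartheta_j)$.
   - **Fallback:** otherwise use $K_t=K(\phi_i)$. If then $|r_t(\phi_i)|>2\nu|d_t|$, reject $\phi_i$ by setting $i\leftarrow\min\{i+1,q\}$.

Since $V_t$ is nondecreasing, the phases occur in this order within each block. Selecting a model by accumulated prediction error comes from supervisory control [11], and the fallback is a switching search in the manner of [12]. The budget is what ties the rate to the size of the bursts.

### 4.2 Convergence Analysis and Optimality

**Theorem 2 (Analysis of Algorithm 1).** Let Assumptions 1 and 2 hold, let $\rho$ be admissible, and let $0\le L_0<L_-$. The parameters can be chosen so that Algorithm 1 has rate $\rho$ and, with $C$ independent of $T$ and $L$,
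$$\mathcal M_T(L)\le C(\rho_T+L)\qquad\text{for all }L\ge0,\tag{6}$$
$$\mathcal M_T(L)\le C(1+L)\qquad\text{for all }L\le L_0.\tag{7}$$
If $\Theta$ has no conflicting pair, they can be chosen so that (7) holds for all $L$.

The proof, in Appendix A.3, has three steps.

1. **Identification.** Each test phase separates distinct models, whatever the state and the noise. No persistency or boundedness of the data is assumed.
2. **Burst size.** A trusted wrong model can raise the state only by an amount determined by its unspent budget.
3. **Noise below the threshold.** Such noise cannot sustain the imitation of a conflicting model through a test phase. The unspent budget of every conflicting model therefore stays bounded.

Theorems 1 and 2 together give the main result.

**Theorem 3 (Rate–burst trade-off).** Let Assumptions 1 and 2 hold and let $\rho$ be admissible.

1. If $L<L_-$, some scheme with rate $\rho$ has $\sup_T\mathcal M_T(L)<\infty$.
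2. If $L>L_-$, every scheme with rate $\rho$ has $\mathcal M_T(L)\to\infty$.
3. If $L>L_+$, there is $c>0$ such that every scheme with rate $\rho$ satisfies
$$\liminf_{T\to\infty}\frac{\mathcal M_T(L)}{\rho_T}\ge\frac{c}{C_\rho},$$
and some scheme with rate $\rho$ has $\mathcal M_T(L)=O(\rho_T)$.

In particular, above $L_+$ a gain error of order $t^{-\alpha}$ costs a state peak of order exactly $T^\alpha$, for every $0<\alpha\le1/p$. The incompatibility also holds without the specific form of (5).

**Corollary 2 (Compatibility of the two guarantees).** Under Assumptions 1 and 2, the following are equivalent.

1. There are a scheme and an initialization such that, for every $\theta\in\Theta$ and all finite $E,L$, the gain converges to $K(\theta)$ uniformly over $\|w\|_1\le E$, and $\|x\|_\infty$ is bounded uniformly over $\|w\|_\infty\le L$.
2. The optimal gain of each plant in $\Theta$ stabilizes every plant in $\Theta$.
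3. For every $p\in[1,\infty)$, some scheme has rate $(t+1)^{1/p}$ and satisfies $\mathcal M_T(L)\le C(1+L)$ for all $T,L$.

Both results are proved in Appendix A.4.

**Remark 2 (Comparison with [1]).** These results say how far the two smallness conditions of the on-policy analysis in [1] can be relaxed by any scheme. For noise of every size, the uncertainty may grow until a conflicting pair appears. For larger uncertainty, the noise level may grow up to $L_-$. Theorem 2 with $p=1$ also gives the optimal rate $1/t$ in the energy norm defined in [1].

**Remark 3 (Scope).** The rate is required at every finite energy, with no prior point-wise bound on that noise. The bursting noise depends on the horizon and, in general, on the current dither. The lower bounds thus exclude uniform state bounds, including input-to-state stability, but do not assert that a single trajectory is unbounded. We do not decide the case $L=L_-$, or the order of growth when $L_-<L\le L_+$. Algorithm 1 is not claimed to be computationally efficient.

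## 5 Examples

### 5.1 Exact thresholds for a scalar family

Let $x_{t+1}=ax_t+u_t+w_t$ with $|a|\le3$ and $Q=R=1$. By the Riccati equation, the optimal closed-loop pole $f$ of a model $a'$ satisfies
$$\frac{f}{1+f^2}=\frac{a'}{2+a'^2}.$$
Hence $|f|\le\sqrt2-1$, with equality at $a'=\sqrt2$. The true closed-loop pole is $f+a-a'$, so a conflict requires $|a-a'|\ge1-|f|$. Equality holds for $a'=\sqrt2$ and $a=2$, and any larger $a$ gives a strictly unstable loop.

In case (D1), $\ell=\bar e\,|a-a'|/(1-|f|)$, so $L_-=L_+=\bar e$. For the prescribed dither $\bar e\,(1,0,-1,0,\dots)$, the periodic state has amplitude $\bar e/(1+f^2)$. Then
$$L_-=L_+=\bar e\,\frac{1-(\sqrt2-1)}{1+(\sqrt2-1)^2}=\frac{\bar e}{2}.$$

Without a rate requirement or a prescribed dither, the minimax peak of this family from $x_0=0$ with known $L$ is $4L$ [6, Theorem 1]. Once $L>\bar e$, requiring the least-squares rate raises it to order $\sqrt T$, however the dither is designed.

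### 5.2 The benchmark of [1]

Take
$$A=\begin{bmatrix}1.01&0.01&0\\0.01&1.01&0.01\\0&0.01&1.01\end{bmatrix},\qquad B=R=I,\qquad Q=0.001I.$$
The unit vector $v=(1,\sqrt2,1)^\top/2$ has eigenvalue $a=1.01+0.01\sqrt2$. Let $\vartheta=[A-0.05vv^\top\ \ I]$ and $a'=a-0.05$.

The LQR problem for $\vartheta$ decouples along the eigenvectors. Along $v$, its value $P$ is at most the open-loop cost $0.001/(1-a'^2)<0.02$. Its gain $k=-a'P/(1+P)$ therefore lies in $(-0.02,0)$, and $F(\theta,\vartheta)$ has the eigenvalue $a+k>1.004$.

Let $\iota_1,\iota_2,\iota_3$ be the coordinate vectors. Use a dither of period $24$ that vanishes except at times $0,4,\dots,20$, where it equals
$$10\iota_1,\ -10\iota_1,\ 10\iota_2,\ -10\iota_2,\ 10\iota_3,\ -10\iota_3.$$
It satisfies (D2), and the sums $s_t=\sum_{0\le i<t}v^\top e_i$ are periodic and lie in $[0,5\sqrt2]$. Along the periodic solution of $\vartheta$, the coordinate $y_t=v^\top x_t$ satisfies
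$$s_{t+1}-y_{t+1}=f(s_t-y_t)+(1-f)s_t,\qquad f=a'+k\in(0,1).$$
Hence $s_t-y_t\in[0,5\sqrt2]$ and $|y_t|\le5\sqrt2$. This gives $\ell(\theta,\vartheta)\le0.05\cdot5\sqrt2<0.36$.

So noise of level $0.36$ forces bursts of order $\rho_T$ for every scheme with rate $\rho$ on a set containing these two plants. For scale, the simulations in [1] use persistent noise of size at least $0.5$, with a random dither whose entries lie in $[-10,10]$.

## 6 Conclusion

We determined the cost of a convergence rate for deterministic on-policy LQR learning with bounded dither on a compact set of controllable plants. Below the noise level $L_-$, every admissible rate is compatible with a bounded state, and above it none is. Above $L_+$, the smallest possible state peak has the order of $\rho_T$. The restrictions in the on-policy analysis of ORLS+PI therefore reflect a limitation shared by all schemes with a rate. It remains open how the trade-off changes when the dither is random and hidden from the noise.

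## A Technical Proofs

### A.1 Proof of Theorem 1

Write $K'=K(\vartheta)$ and $F=F(\theta,\vartheta)$, and take $\varepsilon\le1$. Constants in this proof do not depend on $T$, $E$ or $\varepsilon$.

**The noise.** For $t<T$, let $\tilde d_t$ be the data of the noise-free run on $\vartheta$, and let $\tilde x_T$ be its state at time $T$. For $t\ge T$, set
$$\tilde d_t=\begin{bmatrix}\tilde x_t\\K'\tilde x_t+e_t\end{bmatrix},\qquad \tilde x_{t+1}=\vartheta\tilde d_t,$$
where $e_t$ is the dither that the scheme actually applies to $\theta$. Since $F(\vartheta,\vartheta)$ is Schur stable, $|\tilde d_t|\le\bar d$ for some $\bar d$ independent of $T$ and of this dither. Thus $|(\vartheta-\theta)\tilde d_t|\le L_{\rm im}$ with $L_{\rm im}=|\vartheta-\theta|\bar d$.

In the last case of the theorem, $\tilde d$ is the restriction of $d^{\vartheta,e}$ to $t\ge0$ for an admissible $e$, extended by zero to the past in case (D1). We may then take $L_{\rm im}=\ell(\theta,\vartheta)$, and $\bar d$ independent of the scheme.

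Let $\sigma=L-L_{\rm im}$. Apply to $\theta$ the noise
$$w_t=(\vartheta-\theta)\tilde d_t+v_t,\qquad |v_t|\le\sigma,\qquad v_t=0\ \text{ for }t<T.$$
Then $\|w\|_\infty\le L$. By induction, $d_t=\tilde d_t$ and $r_t(\vartheta)=0$ for $t<T$, and $x_T=\tilde x_T$.

Let $S$ be the first time $t$ with $\sum_{k<t}|r_k(\vartheta)|>E$, or $\infty$ if there is none. Note that $S>T$. For $T\le t<S$, the history $x_0,\dots,x_t$ is also produced by the plant $\vartheta$ under the noise $r_0(\vartheta),\dots,r_{t-1}(\vartheta),0,0,\dots$. Tolerance therefore gives $|K_t-K'|\le\varepsilon$.

The error $z_t=x_t-\tilde x_t$ satisfies $z_T=0$ and
$$z_{t+1}=Fz_t+v_t+\xi_t,\qquad \xi_t=B(K_t-K')x_t.\tag{8}$$
Since $r_t(\vartheta)=(\theta-\vartheta)d_t+w_t$, we obtain
$$|\xi_t|\le\varepsilon|B|(|z_t|+\bar d),\qquad |r_t(\vartheta)|\le C_1(|z_t|+1)\qquad(T\le t<S).\tag{9}$$

**Part 1.** We use an indefinite Lyapunov function, as in Chetaev's instability argument. Choose $\mu\in(1,\operatorname{sr}F)$ such that $\mu^2$ is not a product of two eigenvalues of $F$. Then
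$$F^\top MF-\mu^2M=I$$
has a symmetric solution $M$. Put $W(z)=z^\top Mz$. An eigenvector $\zeta$ for an eigenvalue of modulus $\operatorname{sr}F$ satisfies $((\operatorname{sr}F)^2-\mu^2)\zeta^*M\zeta=|\zeta|^2$. So $M$ has a positive eigenvalue, and there is a real $v$ with $|v|=\sigma$ and $W(v)>0$.

Take $v_T=v$ and all other $v_t=0$. Set $\omega=W(v)/2$ and $z_{\min}=(\omega/|M|)^{1/2}$. By (8) and (9), $W(z_{T+1})\ge\omega$ if $\varepsilon$ is small.

If $T<t<S$ and $W(z_t)\ge\omega$, then $|z_t|\ge z_{\min}$, and so $|\xi_t|\le C\varepsilon|z_t|$. Since $W(Fz)=\mu^2W(z)+|z|^2$, a sufficiently small fixed $\varepsilon$ gives
$$W(z_{t+1})\ge\mu^2W(z_t)+\tfrac12|z_t|^2.\tag{10}$$
By induction, (10) and $|z_t|\ge z_{\min}$ hold for all $T<t<S$.

Let $t_1=T+1+\lceil\log(2+E)/\log\mu\rceil$. If $S\ge t_1$, then (10) gives $|z_{t_1}|\ge z_{\min}E$. If $S<t_1$, then for $T<k<S$ it gives
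$$|z_k|^2\le2W(z_{k+1})\le2\mu^{-2(S-k-1)}|M|\,|z_S|^2.$$
In this case (9), the bound $|z_k|\ge z_{\min}$ and a geometric sum yield
$$E<\sum_{k=T}^{S-1}|r_k(\vartheta)|\le C+C\sum_{k=T+1}^{S-1}|z_k|\le C+C|z_S|.$$
In both cases, $|x_t|\ge|z_t|-\bar d\ge cE-C$ at $t=\min\{S,t_1\}$.

**Part 2.** Since $|F^k|\ge1$ for all $k$, some coordinate vector $\iota$ has $\sum_k|\iota^\top F^k|=\infty$. Choose $\tau$ with
$$\sigma\sum_{k<\tau}|\iota^\top F^k|\ge Y+\bar d+1.$$
For $0\le k<\tau$, take $v_{T+\tau-1-k}$ of length $\sigma$ in the direction of $(F^k)^\top\iota$. Set all other $v_t=0$.

By (8) and (9), $|z_t|\le Z$ for $T\le t\le\min\{S,T+\tau\}$, where $Z$ does not depend on $T,E,\varepsilon$. The choice $E=C_1\tau(Z+1)$ then forces $S>T+\tau$. The terms $v_t$ contribute at least $Y+\bar d+1$ to $\iota^\top z_{T+\tau}$. The terms $\xi_t$ change it by at most $1$ if $\varepsilon$ is small. Hence $|x_{T+\tau}|\ge Y$. ∎

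### A.2 Proof of Corollary 1

The noise-free run of (3) on $\vartheta$ has $\hat\theta_t=\vartheta$, $K_t=K(\vartheta)$ and $d_t=d_t^{\vartheta,e}$. These periodic data span $\mathbb R^{n+m}$, by identity (11) below and the rank property that follows it. Thus $H_t\succeq c(t+1)I$ along this run.

Now apply to $\vartheta$ a noise that vanishes before $T$. The RLS error is $\hat\theta_t-\vartheta=(\sum_{k<t}w_kd_k^\top)H_t^{-1}$, and $\sum_{k<t}d_kd_k^\top\preceq H_t$. For $t\ge T$ this gives
$$|\hat\theta_t-\vartheta|\le\|w\|_2\,\lambda_{\min}(H_T)^{-1/2}\le C\|w\|_1/\sqrt T.$$

Next we use the local robustness of PI, as in [1]. The map $(K_t,\hat\theta_t,\hat\theta_{t+1})\mapsto K_{t+1}$ is smooth near $(K(\vartheta),\vartheta,\vartheta)$, where its value is $K(\vartheta)$. Its derivative in $K_t$ vanishes there, because $K(\vartheta)$ minimizes the cost matrix. So, in a neighborhood,
$$|K_{t+1}-K(\vartheta)|\le\tfrac12|K_t-K(\vartheta)|+C\big(|\hat\theta_t-\vartheta|+|\hat\theta_{t+1}-\vartheta|\big).$$
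By induction, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that (3) is $(T,c_\varepsilon\sqrt T,\varepsilon)$-tolerant at $\vartheta$. For small $c_\varepsilon$, every estimate along these runs is controllable and is stabilized by the current gain.

Theorem 1 gives $|x_t|\ge c\sqrt T$ at a time $t\le\min\{S,2T\}$ when $T$ is large. For $s<t$, the history belongs to one of the runs just described, and $H_s\succeq H_{\min\{s,T\}}\succeq csI$. Replacing $T$ by $\lfloor T/2\rfloor$ finishes the proof. ∎

### A.3 Proof of Theorem 2

We first treat (D2), for an arbitrary bound $X$ on the initial state. Case (D1) is reduced to it at the end.

**Data under a constant gain.** The following computation is the classical transfer of excitation from the input to the state (cf. [13]). Let $\vartheta\in\Theta$ and $|K|\le\bar K$. Let $\Phi=A'+B'K$ have characteristic polynomial $\sum_{i=0}^n\chi_iz^i$, with $\chi_n=1$. Define
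$$\Phi_l=\sum_{i=l+1}^n\chi_i\Phi^{i-l-1},\qquad
\Psi_l=\begin{bmatrix}I\\K\end{bmatrix}\Phi_lB'+\chi_l\begin{bmatrix}0\\I\end{bmatrix},\qquad
\Psi=[\Psi_0\ \cdots\ \Psi_n].$$
Suppose $K_t=K$ for $s\le t\le s+n$. Then $x_{t+1}=\Phi x_t+B'e_t+r_t(\vartheta)$, and the Cayley–Hamilton theorem eliminates $x_s$:
$$\sum_{i=0}^n\chi_id_{s+i}=\Psi\mathbf e_s+\begin{bmatrix}I\\K\end{bmatrix}\sum_{l=0}^{n-1}\Phi_l\,r_{s+l}(\vartheta).\tag{11}$$

The matrix $\Psi$ has full row rank. Indeed, if $[y_x^\top\ \ y_u^\top]\Psi=0$, the block $l=n$ gives $y_u=0$. Then $y_x^\top\Phi_lB'=0$ for all $l<n$. As $\Phi_l$ is a monic polynomial in $\Phi$ of degree $n-1-l$, controllability gives $y_x=0$.

For any $\theta\in\Theta$ we have $(\vartheta-\theta)d_t=r_t(\theta)-r_t(\vartheta)$. Multiplying (11) by $\vartheta-\theta$ gives, uniformly in $\theta,\vartheta,K$,
$$\Big|\sum_{i=0}^n\chi_ir_{s+i}(\theta)-(\vartheta-\theta)\Psi\mathbf e_s\Big|\le C\max_{s\le k\le s+n}|r_k(\vartheta)|.\tag{12}$$

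**Lemma 1 (Separation of models).** There is $c_1\in(0,\frac12]$ with the following property. If the gain is constant and bounded by $\bar K$ on a set $J$ of $N_e+n$ consecutive times, then
$$\sum_{k\in J}\big(|r_k(\theta)|^p+|r_k(\vartheta)|^p\big)\ge c_1^p|\theta-\vartheta|^p\qquad\text{for all }\theta,\vartheta\in\Theta.$$

*Proof.* The windows contained in $J$ run through a full period. The sum of $\Psi\mathbf e_s\mathbf e_s^\top\Psi^\top$ over them is positive definite. By compactness this holds uniformly in $(\vartheta,K)$. So some window has $|(\vartheta-\theta)\Psi\mathbf e_s|\ge c|\vartheta-\theta|$, and (12) gives the claim. ∎

Applied to $d^{\vartheta,e}$, Lemma 1 gives $\ell(\theta,\vartheta)\ge c|\theta-\vartheta|$. The conflicting pairs form a compact set disjoint from the diagonal, so $L_->0$. This also holds in case (D1), where $\ell$ dominates the imitation level of each periodic dither bounded by $\bar e$.

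Fix $L_1\in(L_0,L_-)$. Under (D2), $\ell$ is a maximum of finitely many continuous functions and is therefore continuous.

**Lemma 2 (Failure of imitation).** There are $N_0\ge N_e+n$ and $\eta\in(0,1]$ with the following property. Let the plant be $\theta\in\Theta$, let $\|w\|_\infty\le L_0$, and let $\vartheta\in\Theta$ satisfy $\ell(\theta,\vartheta)\ge L_1$. Suppose a constant gain $K$, with $|K|\le\bar K$ and $|K-K(\vartheta)|\le\eta$, is applied for $N_0$ steps starting at a multiple of $N_e$. Then, whatever the starting state, $|r_k(\vartheta)|>\eta$ at one of these steps.

*Proof.* Otherwise there is a counterexample with $N_0=h$ and $\eta=1/h$ for every large integer $h$. Shift each to start at time $0$. Along a subsequence, $\theta$, $\vartheta$ and every $w_k$ converge, and $K$ tends to the optimal gain of the limit model. Use the same letters for the limits. Then $\ell(\theta,\vartheta)\ge L_1$, $\|w\|_\infty\le L_0$, and (12) gives
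$$\sum_{i=0}^n\chi_iw_{s+i}=(\vartheta-\theta)\Psi\mathbf e_s\qquad(s\ge0).$$
Here $\chi$ is the characteristic polynomial of the Schur stable matrix $F(\vartheta,\vartheta)$. By (11), the periodic sequence $(\vartheta-\theta)d_t^{\vartheta,e}$ solves the same recursion. The difference of the two solutions tends to zero, so $\ell(\theta,\vartheta)\le L_0$. This is a contradiction. ∎

**Choice of parameters.** The set
$$\mathcal F=\{F(\theta,\vartheta):\theta,\vartheta\in\Theta,\ \ell(\theta,\vartheta)\le L_1\}$$
is compact, contains every $F(\vartheta,\vartheta)$, and consists of Schur stable matrices. Hence there are $\kappa\ge1$ and $\lambda_0\in(0,1)$ with $|F^kx|\le\kappa\lambda_0^k|x|$ for all $F\in\mathcal F$. The norms $|x|_F=\sup_k\lambda_0^{-k}|F^kx|$ satisfy
$$|x|\le|x|_F\le\kappa|x|,\qquad |Fx|_F\le\lambda_0|x|_F.$$

Take $N_0,\eta$ from Lemma 2. Choose $\nu$ so that $\lambda:=\lambda_0+2\kappa\nu(1+\bar K)<1$, and then choose $\phi_1,\dots,\phi_q$. Put $\Gamma=\max\{1,(1+\bar K)\max_\Theta|\theta|\}$. Finally choose a multiple $N>N_0$ of $N_e$, and then $\delta$, such that
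$$\kappa^{q+1}(\Gamma/\lambda)^{N_0+q}\lambda^N\le\frac12,\qquad \delta=\frac{(c_1\eta/\Lambda)^p}{2N}.\tag{13}$$
From now on, constants may depend on these parameters and on $X$.

Apply Lemma 1 to the first $j$ test phases. Adding $|\theta-\hat\theta_0|^p+|\vartheta-\hat\theta_0|^p\ge2^{-p}|\theta-\vartheta|^p$ gives
$$V_{jN}(\theta)+V_{jN}(\vartheta)\ge c_1^p(j+1)|\theta-\vartheta|^p\qquad\text{for all }\theta,\vartheta\in\Theta.\tag{14}$$
Admissibility of $\rho$ gives, for $t$ in block $j$,
$$\rho_t^p\le N(j+1),\qquad \rho_t^p\le N\rho_{jN}^p,\qquad b_{j+1}-b_j\le\delta N.\tag{15}$$

In the rest of the proof, $\theta$ is the true plant. Set $h_j=0$ if $\ell(\theta,\vartheta_j)\le L_1$, and otherwise set
$$h_j=\max\{b_j-V_{jN}(\vartheta_j),0\}^{1/p}.$$

**Lemma 3 (State bound).** If $\|w\|_\infty\le L$ and $t$ lies in block $j$, then $|x_t|\le C(1+L+\max_{i\le j}h_i)$.

*Proof.* Every step satisfies
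$$|x_{t+1}|\le\Gamma|x_t|+C(1+L).\tag{16}$$
Since $N$ is fixed, it suffices to prove
$$|x_{(j+1)N}|\le\tfrac12|x_{jN}|+C(1+L+h_j).\tag{17}$$
If $\nu|d_t|<L$ at some time in the block, then $|x_t|<L/\nu$, and (17) follows by iterating (16) from that time.

Otherwise $|w_t|\le\nu|d_t|$ throughout the block. A model $\phi_i$ within distance $\nu$ of $\theta$ is then never rejected, so there are at most $q-1$ rejections. Call a step exceptional if it is a test step, the last trust step, or a rejection. There are at most $N_0+q$ such steps.

The other steps form at most $q+1$ intervals. On each interval there is a fixed $F\in\mathcal F$ with
$$|x_{t+1}-Fx_t|\le2\nu(1+\bar K)|x_t|+C(1+L+h_j).$$
To see this, distinguish three cases.

- In the trust phase with $\ell(\theta,\vartheta_j)\le L_1$, take $F=F(\theta,\vartheta_j)$.
- In the trust phase with $\ell(\theta,\vartheta_j)>L_1$, take $F=F(\vartheta_j,\vartheta_j)$. The next step is also a trust step, so $V_{t+1}(\vartheta_j)\le b_j$ and $|r_t(\vartheta_j)|\le h_j$.
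- In the fallback phase, take $F=F(\phi_i,\phi_i)$ and use $|r_t(\phi_i)|\le2\nu|d_t|$.

Thus $|x_{t+1}|_F\le\lambda|x_t|_F+C(1+L+h_j)$ on each interval. Changing norms costs a factor $\kappa$ per interval, and (16) costs a factor $\Gamma$ per exceptional step. By (13), the resulting coefficient of $|x_{jN}|$ is at most $1/2$. ∎

**Proof of (6).** We have $h_j\le b_j^{1/p}\le\rho_{jN}$, so Lemma 3 applies.

**Proof of (7).** Let $\|w\|_\infty\le L_0$. Fix any $\vartheta\in\Theta$ with $\ell(\theta,\vartheta)\ge L_1$, and let $g_j=b_j-V_{jN}(\vartheta)$ be its unspent budget. We show by induction that $g_j\le\delta N$ for all $j$.

Clearly $g_0\le\delta$. If $g_j\le0$, then $g_{j+1}\le\delta N$ by (15). If $g_j>0$, then
$$V_{jN}(\vartheta_j)\le V_{jN}(\vartheta)<b_j\le\delta N(j+1).$$
By (14) and (13), $|\vartheta_j-\vartheta|\le\eta/\Lambda$. The gain in the test phase of block $j$ is therefore within $\eta$ of $K(\vartheta)$. By Lemma 2, the misfit of $\vartheta$ grows during this phase by more than $\eta^p\ge\delta N$. Hence $g_{j+1}\le g_j$, which completes the induction.

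The bound holds for every such $\vartheta$ along the given trajectory. In particular, it holds for $\vartheta=\vartheta_j$ whenever $\ell(\theta,\vartheta_j)>L_1$. So $h_j^p\le\delta N\le1$ for all $j$, and Lemma 3 gives (7).

If there is no conflicting pair, then $L_-=\infty$ and we may take $L_1\ge\max_{\Theta\times\Theta}\ell$. Then $h_j=0$ under every noise, and (7) holds for all $L$.

**Proof of the rate.** Let $E=|\hat\theta_0-\theta|+\|w\|_p$ and let $t$ lie in block $j$. Since $V_{jN}(\vartheta_j)\le V_{jN}(\theta)\le E^p$, inequalities (14) and (15) give
$$|\vartheta_j-\theta|\le CE/\rho_t.\tag{18}$$
This proves (5) at test and trust steps.

At a fallback step, $|K_t-K(\theta)|\le2\bar K$, so it suffices to show that $E\ge c\rho_t$. We may assume $E\le\rho_t$. Then $\|w\|_\infty\le\rho_t$, and (6) gives $|d_k|\le C\rho_t$ for $k\le t$. By (18),
$$|r_k(\vartheta_j)|\le|w_k|+|\vartheta_j-\theta|\,|d_k|\le CE\qquad(jN\le k<t).$$
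Since $t$ is a fallback step, (15) now yields
$$\frac{\delta\rho_t^p}{N}\le b_j<V_t(\vartheta_j)\le E^p+N(CE)^p.$$
Hence $E\ge c\rho_t$, as required.

**Case (D1).** The impulse responses of the filters (4) satisfy $|G_k|\le C\gamma^k$ for some $\gamma<1$, uniformly over $\Theta\times\Theta$. For an integer $h\ge n+1$, take a finite $1/h$-net of the ball $\{|e|\le\bar e\}$ that contains $0$ and $\bar e$ times each coordinate vector. Let one period of the dither list all words of length $h$ over this net.

This dither satisfies (D2). It also approximates any $h$ consecutive values of any admissible dither within $1/h$. Its imitation level is therefore at least $\ell(\theta,\vartheta)-C(1/h+\gamma^h)$ for all pairs, where $\ell$ is the level for (D1). For large $h$, its threshold $L_-$ exceeds $L_0$, and the case already proved applies. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

The existence claims in Theorem 3 follow from Theorem 2.

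For the lower bounds, choose a pair with $\ell(\theta,\vartheta)<L$ and $\operatorname{sr}F(\theta,\vartheta)\ge1$. In part 3, choose it with $\operatorname{sr}F(\theta,\vartheta)>1$. Use the initialization $(\vartheta,x^\vartheta)$. By (5), the noise-free run on $\vartheta$ has $K_t\equiv K(\vartheta)$, so Theorem 1 applies with $L_{\rm im}=\ell(\theta,\vartheta)$.

Since $\|w\|_p\le\|w\|_1$, the scheme is $(T,\varepsilon\rho_T/C_\rho,\varepsilon)$-tolerant at $\vartheta$ for all $T$ and $\varepsilon$. As $\rho_T\to\infty$, part 2 of Theorem 1 proves part 2 of Theorem 3.

For part 3, apply part 1 of Theorem 1 at time $T'=\lfloor T/2\rfloor$. Since $\rho_{T'}\le T'+1$, the burst occurs by time $T$ when $T$ is large. Admissibility gives $\rho_{T'}\ge\rho_T/2$, so
$$\mathcal M_T(L)\ge\frac{c\,\varepsilon}{2C_\rho}\rho_T-C.$$

In Corollary 2, Theorem 2 shows that statement 2 implies statement 3, and statement 3 implies statement 1 directly. Suppose statement 1 holds and $(\theta,\vartheta)$ is conflicting. The noise-free run on $\vartheta$ is bounded, because its gain converges to a stabilizing one and its dither is bounded. Uniform convergence makes the scheme $(T,E,\varepsilon)$-tolerant at $\vartheta$ for any given $E,\varepsilon$ once $T$ is large. By part 2 of Theorem 1, the state of $\theta$ has no uniform bound at the noise level $L_{\rm im}+1$. This contradicts statement 1. ∎
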